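# An Explicit Estimator for Loss Tomography That Is Efficient in Finite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composite likelihood estimators of multicast loss tomography match the maximum likelihood estimator (MLE) in asymptotic variance only to first order in the loss rates. This paper gives an explicit estimator of a path pass rate whose mean squared error equals the Cramér–Rao bound up to a factor $1+O(1/(n\lambda))$. Here $n\lambda$ is the expected number of probes observed in at least two subtrees below the path. The implied constant is absolute, so the result covers every tree, all loss rates and every sample size. A local minimax bound with a correction of the same order shows that the estimator is essentially optimal. For all fixed loss rates and large $n$, its mean squared error is strictly smaller than that of the MLE. It takes $O(d)$ arithmetic operations at a node with $d$ children.

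## I. Introduction

Loss tomography infers the pass rates inside a network from multicast probes observed at its edge. On a tree, the MLE of the pass rate $A_k$ from the source to node $k$ is a root of a polynomial whose degree grows with the number of children of $k$ [1], [6]. This has motivated a search for explicit estimators of comparable accuracy.

Duffield et al. [2] found an explicit estimator whose asymptotic variance agrees with that of the MLE to first order in the link loss rates. Zhu [3] used composite likelihood to embed it in a family $A_k(i)$, and proved the same first-order agreement for the whole family [3, Theorem 8]. Estimators that merge the children into two groups are studied in [4], [5]. We show in Section III that none of these estimators is efficient at a node with three or more children.

For a fixed network and $n\to\infty$, efficiency can be obtained by standard means, such as generalised least squares [7] or a Newton step from a $\sqrt n$-consistent estimate [8, §5.7]. Those arguments do not say how many probes are needed, or how that number depends on the degree, the depth and the loss rates. We answer this question for an explicit estimator $\tilde A_k$. Let $v_k/n$ be the Cramér–Rao bound, and let $\lambda_k$ be the probability that a probe is observed below at least two children of $k$. Our contributions are as follows.

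- There is an absolute constant $C$ such that, for every tree, all loss rates and every $n$,
$$\Big|\frac{\mathbb E(\tilde A_k-A_k)^2}{v_k/n}-1\Big|\le \frac{C}{1+n\lambda_k}\qquad\text{(Theorem 2).}$$
- At all loss rates, $\tilde A_k$ improves on the MLE in the $n^{-2}$ term of the mean squared error (Theorem 3).
- On a neighbourhood of relative size $\epsilon$, no estimator improves uniformly on $v_k/n$ by a fraction larger than $C/(\epsilon^2n\lambda_k)$ (Theorem 4).
- A large value of $n\lambda_k$ is in general necessary for accurate estimation, and exactly unbiased estimators do not exist (Theorem 5).

Several ingredients come from earlier work. At a single node, the likelihood equation is Darroch's capture–recapture equation, and the leading variance and bias of its root go back to [9]. We adjust that equation in a way that reduces to Chapman's correction [10] for two children. Other extensions of that correction appear in [11], [12], and finite-sample bounds for a different capture–recapture model appear in [13]. Our starting value is a modification of Zhu's pairwise estimator.

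Section II fixes the model and notation. Section III computes the Cramér–Rao bound and compares the earlier estimators with it. The new estimator is defined in Section IV and analysed in Section V. Section VI evaluates it against the MLE and against arbitrary estimators, and Section VII concludes.

## II. Assumption, Notation and Statistics

### A. Assumption

The multicast tree has nodes $0,\dots,m$. Node $0$ is the source and has one child. The leaves are the receivers. Every other node is called internal and has at least two children. Link $k$ joins node $k$ to its parent $f(k)$ and passes a probe with probability $\alpha_k\in(0,1)$. Losses are independent across links and across the $n$ probes.

### B. Notation

Let $d_k$ be the set of children of $k$, and let $T(k)$ consist of $k$ and the nodes below it. For one probe, $X_k$ indicates arrival at $k$, and $u_k$ indicates observation by some receiver in $T(k)$. Put $A_k=\mathbb EX_k$ and $\gamma_k=\mathbb Eu_k$. Given $X_k=1$, the variables $u_j$, $j\in d_k$, are independent Bernoulli variables with means $p_j=\gamma_j/A_k$. Put $q_j=1-p_j$.

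For a vector $\mathbf x$ of probabilities, let $\pi_i(\mathbf x)$ be the probability of exactly $i$ successes in independent trials with these probabilities. Let $\rho(\mathbf x)=1-\pi_0(\mathbf x)-\pi_1(\mathbf x)$. An omitted argument means $\mathbf p=(p_j)_{j\in d_k}$. For an internal node, define
$$\lambda_k=A_k\rho,\qquad \omega_k=\frac{\pi_0}{\rho},\qquad \kappa_k=\frac{\pi_2}{\rho},\qquad v_k=A_k(1-A_k)+A_k\omega_k .\tag{1}$$
Since $\rho+\pi_0\le1$, we have $v_k\le A_k^2/\lambda_k$. At a leaf, put $\omega_k=0$. We drop the subscript $k$ when one internal node is under discussion.

The $i$th elementary symmetric polynomial is denoted by $e_i$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute. Constants in moment bounds may depend on the order of the moment, but only finitely many orders are used.

### C. Statistics

A superscript $i$ refers to probe $i$, and a bar denotes an average over the probes. Put $n_j=\sum_iu_j^i$ and $\hat\gamma_j=n_j/n$. At node $k$ we use the $|d_k|+2$ counters
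$$\mathbf n=(n_j)_{j\in d_k},\qquad r=n_k,\qquad I=\sum_{i=1}^n\binom{K^i}{2},\quad\text{where }K^i=\sum_{j\in d_k}u_j^i .$$
Thus $r$ counts the confirmed arrivals at $k$, and $I$ counts the pairwise shared observations.

## III. Problem Formulation and Analysis

### A. Maximum Likelihood Estimator

The model satisfies
$$\gamma_k=A_k\Big(1-\prod_{j\in d_k}(1-\gamma_j/A_k)\Big).\tag{2}$$
When $\hat\gamma$ is sufficiently close to $\gamma$, the MLE $\hat A_k$ is obtained by solving (2) with $\hat\gamma$ in place of $\gamma$ [1], [6].

To describe the corresponding variance, put $w_S=\prod_{j\in S}(u_j-p_j)$ for $S\subseteq d_k$, and define
$$\phi_k=-\frac{X_k}{\rho}\sum_{|S|\ge2}(-1)^{|S|}w_S\prod_{j\in d_k\setminus S}q_j,\qquad \psi_k=X_k-A_k+\phi_k .\tag{3}$$
At a leaf, $\phi_k=0$. Let $\ell$ be the score vector of one observed probe with respect to $(A_1,\dots,A_m)$.

**Lemma 1.** The variables $\phi_k$ are centred and mutually orthogonal, with $\mathbb E\phi_k^2=A_k\omega_k$. Each $\phi_k$ is orthogonal to every $X_l$ and to every $u_j$, $j\in d_k$. The inverse Fisher information is
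$$\Sigma=\operatorname{Cov}(X)+\operatorname{diag}(A_k\omega_k),$$
and $\psi=\Sigma\ell$. In particular, the Cramér–Rao bound for $A_k$ is $v_k/n$.

*Proof.* Given $X_k=1$, the $w_S$ are orthogonal. Hence
$$\mathbb E\phi_k^2=\frac{A_k\pi_0}{\rho^2}\sum_{|S|\ge2}\prod_{j\in S}p_j\prod_{j\notin S}q_j=A_k\omega_k .$$
Each term of $\phi_k$ has centred factors from at least two child subtrees. So $\phi_k$ has conditional mean zero given the states in any one child subtree and all states outside the child subtrees. This proves the stated orthogonality to $X_l$ and $u_j$. It also proves orthogonality to $\phi_l$ when $l\ne k$ is not an ancestor of $k$, which covers all pairs by symmetry.

With $u_0=1$, the probability of an observed outcome is $\prod_l\alpha_l^{u_l}q_l^{u_{f(l)}-u_l}$, as in [6]. The scores therefore lie in the space $\mathcal H$ spanned by the $m$ variables $u_l-\gamma_l$. Expanding $u_k=1-\prod_j(q_j-(u_j-p_j))$ gives
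$$\psi_k=\frac1\rho\Big(u_k-\sum_{j\in d_k}\frac{\pi_0}{q_j}u_j\Big)-A_k ,\tag{4}$$
so $\psi_k\in\mathcal H$ as well.

The differential of (2) is $d\gamma_k=\rho\,dA_k+\sum_j(\pi_0/q_j)\,d\gamma_j$. Since $\mathbb E[u_j\ell_l]=\partial\gamma_j/\partial A_l$, we obtain $\mathbb E[\psi_k\ell_l]=\mathbf 1_{k=l}$. The same holds at a leaf, where $\psi_k=u_k-\gamma_k$. Thus $\psi$ and $\ell$ are dual bases of $\mathcal H$. It follows that $\psi=\Sigma\ell$ and $\Sigma=\operatorname{Cov}(\psi)$. ∎

### B. Problem and Direction

The estimators of [3] are
$$A_k(i)=\Big(e_i(\hat\gamma)\big/\overline{e_i(u)}\Big)^{1/(i-1)},\qquad 2\le i\le|d_k|,$$
where the arguments are indexed by $d_k$. The case $i=|d_k|$ is the estimator of [2]. The merged estimator of [4], [5] splits $d_k$ into two groups and solves (2) as if each group were one child.

**Theorem 1.** If $|d_k|\ge3$, each of these estimators has asymptotic variance strictly greater than $v_k$ at every $\alpha\in(0,1)^m$. For $A_k(i)$, the ratio of the two variances can be arbitrarily large.

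*Proof.* Let $\mathbf p_{-S}$ denote $\mathbf p$ with the coordinates in $S$ removed. By the delta method, the influence function of $A_k(i)$ is
$$\chi=\frac{\sum_je_{i-1}(\mathbf p_{-j})u_j-e_i(u)}{(i-1)e_i(\mathbf p)}-A
=X_k-A-X_k\sum_{2\le|S|\le i}\frac{e_{i-|S|}(\mathbf p_{-S})}{(i-1)e_i(\mathbf p)}\,w_S .\tag{5}$$
The estimator returns $A_k$ when sample means are replaced by expectations. Differentiating this identity gives $\mathbb E[\chi\ell_l]=\mathbf 1_{k=l}$. Hence $\chi-\psi_k\perp\mathcal H$, and $\mathbb E\chi^2=v+\mathbb E(\chi-\psi_k)^2$. For $|S|=3$, the coefficient of $X_kw_S$ is positive in (3) and nonpositive in (5). So $\mathbb E\chi^2>v$.

Now take leaf children with $q_j=q$, put $1-A=q^{|d_k|}$, and let $q\to0$. Then $v$ has order $q^{|d_k|}$, while the terms with $|S|=2$ in (5) contribute variance of order $q^2$.

Finally, let $P_1,P_2$ be the probabilities that the two merged groups observe a probe that has reached $k$. The merged estimator has influence function (4) for these two children. Its variance is therefore $A(1-A)+A\pi_0/(P_1P_2)$. One group contains at least two children, so $P_1P_2<\rho$. ∎

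Equation (3) shows that an efficient estimator must use correlations of every degree. We therefore keep the full product in (2), but evaluate it at only two points.

## IV. Corrected Pairwise Estimator

### A. Adjusted Likelihood Equation

We work on the scale $t=nA$. For $t>0$ with $t\ge\max_jn_j$, put
$$Q_i(t)=\pi_i(\mathbf n/t),\qquad Q(t)=\rho(\mathbf n/t).$$
Differentiating $\sum_iQ_i(t)\theta^i=\prod_j(1+(\theta-1)n_j/t)$ gives $tQ_i'=(i+1)Q_{i+1}-iQ_i$. Consequently,
$$(tQ_0)'=1-Q,\qquad tQ'=-2Q_2,\qquad t^2Q''=6(Q_2-Q_3).\tag{6}$$

The likelihood equation is $tQ_0(t)=t-r$. For $t\ge r\ge1$, we use instead
$$F(t)=tQ_0(t)-(t-r)\Big(1+\frac1t\Big),\qquad h(t)=-F'(t)=Q(t)+\frac r{t^2}.$$
We have $h>0$, $F(r)\ge0$ and $F(\infty)=r-\sum_jn_j-1\le-1$. So $F$ has a unique root $t^*\in[r,\infty)$, which is needed only in the analysis. By (6),
$$-2h\le th'\le0,\qquad |t^2h''|\le6h .\tag{7}$$
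In particular, $h$ is nonincreasing and $t^2h$ is nondecreasing, whatever the number of children.

### B. Explicit Estimator

The Newton map of $F$ is the rational function
$$\Phi(t)=t+\frac{F(t)}{h(t)}=\frac{r-tQ_1(t)-1+2r/t}{Q(t)+r/t^2}.$$

**Definition 1.** If $r\ge1$, put
$$t_0=\max\Big\{r,\frac{e_2(\mathbf n)+r}{I+1}\Big\},\qquad t_1=\max\{r,\Phi(t_0)\},\qquad \tilde A_k=\frac{\Phi(t_1)}{n}.\tag{8}$$
If $r=0$, put $\tilde A_k=t^*=0$. At a leaf, put $\tilde A_k=\hat\gamma_k$.

The values $e_2(\mathbf n)$, $Q_0(t)$ and $Q_1(t)$ can each be computed in one pass through the children. Thus (8) takes $O(|d_k|)$ arithmetic operations, independently of $n$ and the data. The estimate may exceed 1, and truncating it at 1 can only reduce its error.

**Lemma 2.** Let $t\ge r\ge1$.

1. $0\le t^*-\Phi(t)\le(t-t^*)^2/t^*$.
2. $r\le n\tilde A\le t^*$, and
$$t^*-n\tilde A\le t^*\big(\min\{1-r/t^*,\,(1-t_0/t^*)^2\}\big)^2 .$$
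3. $t^*\le e_2(\mathbf n)+r$, and $t^*\le2t+32t^2Q(t)$.
4. Put $\Delta=t^*/t-1$, $\xi=F(t)/(th(t))$ and $c=-th'(t)/(2h(t))\in[0,1]$. If $|\xi|\le1/2$, then
$$-\tfrac12\le\Delta\le1,\qquad|\Delta|\le2|\xi|,\qquad\Delta=\xi+c\xi^2+O(|\xi|^3).$$

*Proof.* 1) Since $F$ is convex and decreasing, $\Phi(t)\le t^*$. Since $t^2h$ is nondecreasing,
$$F(t)=\int_t^{t^*}h\ \ge\ t^2h(t)\Big(\frac1t-\frac1{t^*}\Big)$$
for either ordering of $t$ and $t^*$. Hence $\Phi(t)\ge2t-t^2/t^*$.

2) By clause 1, $r\le t_1\le t^*$, and $1-t_1/t^*$ is at most the displayed minimum. Also $F(t_1)\ge0$, so $\Phi(t_1)\ge t_1$. Apply clause 1 again at $t_1$.

3) The union bound gives $h(u)\le(e_2(\mathbf n)+r)/u^2$. Together with $\int_{t^*}^\infty h\ge1$, this proves the first inequality.

For the second, we may assume $t^*\ge2t$. The equation $F(t^*)=0$ gives
$$e^{-\sum_jn_j/t^*}\ge Q_0(t^*)\ge1-r/t^*\ge e^{-2r/t^*}.$$
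Thus $\sum_jn_j\le2r\le 2t$, and $Q_0(4t)\ge1/2$. It follows that
$$Q(t)\ge Q(4t)\ge Q_2(4t)\ge\frac{Q_0(4t)e_2(\mathbf n)}{16t^2}\ge\frac{e_2(\mathbf n)}{32t^2}.$$
Now use the first inequality.

4) Clause 1 says that $\Delta/(1+\Delta)\le\xi\le\Delta$. Hence $\xi\le\Delta\le\xi/(1-\xi)$, which gives the first two claims. Between $t$ and $t^*$, (7) gives $h\le4h(t)$ and $|h''|\le96h(t)/t^2$. Taylor expansion of $F(t)=\int_t^{t^*}h$ now gives $\xi=\Delta-c\Delta^2+O(|\Delta|^3)$. Inverting this proves the last claim. ∎

The minimum in clause 2 is the reason for taking two steps. It makes the remaining error small both when $t_0$ is accurate and when few arrivals are unobserved. In the latter case, $v_k$ itself can be arbitrarily small.

## V. Properties of the Corrected Pairwise Estimator

Let $N=\sum_iX_k^i$ be the unobserved number of arrivals at $k$. We first analyse the estimator given $\mathcal F=\sigma(N,\mathbf n)$, and then remove the conditioning. Three published facts are used.

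- *Rosenthal's inequality* [14]. For independent centred $Z_i$ and $s\ge2$,
$$\mathbb E\Big|\sum Z_i\Big|^s\le C_s\Big\{\Big(\sum\mathbb EZ_i^2\Big)^{s/2}+\sum\mathbb E|Z_i|^s\Big\}.$$
- *Negative association* [15]. The membership indicators of a uniform random subset of fixed size are negatively associated. This property is preserved by independent unions, and by taking nondecreasing functions of disjoint groups of variables.
- *Convex comparison* [16, Theorem 1]. The expectation of a convex function of a sum of negatively associated variables is at most its value for independent variables with the same marginals.

### A. Conditional Error

On $\{N\ge1\}$, define the $\mathcal F$-measurable quantities
$$a=Q_0(N),\qquad\mu=NQ(N),\qquad\mu_2=NQ_2(N),\qquad M=1+\mu .$$
Let $z=N-r$ be the number of unobserved arrivals, and put $g=Na-z$. Write $\mathbb E_{\mathcal F}$ for conditional expectation, and put $\sigma^2=\mathbb E_{\mathcal F}g^2$.

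**Lemma 3.**

1. We have $\mathbb E_{\mathcal F}g=0$ and $a\mu\le\sigma^2\le\min\{2a\mu,\,a\mu+2a\}$. Moreover, for $s\ge2$,
$$\mathbb E_{\mathcal F}|g|\le2\sigma^2,\qquad|\mathbb E_{\mathcal F}g^3|\le\sigma^2,\qquad\mathbb E_{\mathcal F}|g|^s\le C(\sigma^s+\sigma^2).$$
2. If $\mu\ge1$, then $\delta=\min\{1,|t_0/N-1|\}$ satisfies $\mathbb E_{\mathcal F}\delta^8\le C\mu^{-4}$.

*Proof.* Number the arrivals $1,\dots,N$. Given $\mathcal F$, the child subtrees observe independent uniform subsets of these arrivals, of sizes $n_j$.

1) With $(N)_b$ denoting a falling factorial,
$$\mathbb E_{\mathcal F}\binom zl=\binom Nl\prod_j\frac{(N-l)_{n_j}}{(N)_{n_j}} .\tag{9}$$
The case $l=1$ gives $\mathbb E_{\mathcal F}z=Na$. If $N=1$ or some $n_j=N$, then $\sigma^2=a\mu=0$. Otherwise the case $l=2$ and (6) give
$$\sigma^2=Na\{1+(N-1)Q_0(N-1)-NQ_0(N)\}=Na\int_{N-1}^NQ(t)\,dt .$$
On this interval, $Q(N)\le Q(t)\le N^2Q(N)/t^2$ by (6). Hence $a\mu\le\sigma^2\le a\mu N/(N-1)$. This proves the variance bounds, because $\mu\le N$.

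Next, $z$ is conditionally distributed as a sum of independent Bernoulli variables. This fact is due to Vatutin and Mikhailov [17], and we recall the argument. By (9), the polynomial $\theta^N\mathbb E_{\mathcal F}(1+1/\theta)^z$ is obtained from $(1+\theta)^N$ by applying the operators $\theta^{n_j}\partial_\theta^{n_j}/(N)_{n_j}$. By Rolle's theorem, each operator preserves real-rootedness. The generating function of $z$ therefore has only real roots, and so factors into Bernoulli generating functions.

The three remaining bounds follow from the triangle inequality, additivity of third central moments, and Rosenthal's inequality, respectively.

2) The variables $B^i=\binom{K^i}2$, $1\le i\le N$, are conditionally negatively associated. Their common mean is $b=e_2(\mathbf n/N)\ge\mu/N$. With $d=|d_k|$, Maclaurin's inequality gives, for $l\ge2$,
$$\mathbb E_{\mathcal F}\binom{K^i}l=e_l(\mathbf n/N)\le\binom dl\binom d2^{-l/2}b^{l/2}\le\frac{2^l}{l!}b^{l/2}.$$
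For an integer $s\ge1$, $(B^i)^s$ is a fixed linear combination of the $\binom{K^i}l$ with $2\le l\le2s$. Hence
$$\mathbb E_{\mathcal F}(B^i/b)^s\le C(b^{1-s}+1)\le C(N/\mu)^{s-1}.$$
Put $J=Nb\ge\mu$. Convex comparison and Rosenthal's inequality yield
$$\mathbb E_{\mathcal F}|I/J-1|^8\le C(\mu^{-4}+\mu^{-7}).$$
Since $r\le N$, the maximum in the definition of $t_0$ cannot increase its distance from $N$. So $|t_0/N-1|\le(|I-J|+1)/(I+1)$. Considering $I\ge J/2$ and $I<J/2$ separately gives $\delta\le2|I/J-1|+2/\mu$. ∎

Put
$$W=t^*-N,\qquad D=t^*-n\tilde A\ge0 .$$
Both vanish when $N=0$. On $\{N\ge1\}$, put $\Delta=W/N$. Every bound in the next lemma contains the factor $a$. This is what makes the final result uniform in the loss rates.

**Lemma 4.** On $\{N\ge1\}$,
$$\mathbb E_{\mathcal F}\Delta=\frac{a(\mu_2-\mu)}{M^2}+O(aM^{-3/2}),\tag{10}$$
$$\mathbb E_{\mathcal F}\Delta^2=\frac aM+O(aM^{-2}),\qquad\mathbb E_{\mathcal F}(\Delta-g/M)^2\le CaM^{-2},\tag{11}$$
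$$\mathbb E_{\mathcal F}(D/N)^s\le C\min\{a,1/M\}\,M^{1-2s},\qquad s=1,2 .\tag{12}$$

*Proof.* When $r\ge1$, we apply Lemma 2 at $t=N$. There,
$$\xi=\frac{g-z/N}{\mu+r/N}=\frac{(1+1/N)g-a}{\mu+r/N},\qquad c=\frac{\mu_2+r/N}{\mu+r/N}.\tag{13}$$
Clause 3 gives $|\Delta|\le CM$. This bound also holds when $r=0$.

*Step 1: the case $\mu<1$.* Here $|\Delta|\le C$, and we claim that $|\Delta|\le C(|g|+z/N)$. This is immediate if $z\ge N/2$. Otherwise $|\xi|\le2(|g|+z/N)$. In that case $|\Delta|\le C|\xi|$, by clause 4 if $|\xi|\le1/2$ and by boundedness if not.

Lemma 3 now gives $\mathbb E_{\mathcal F}|\Delta|\le Ca$ and $\sigma^2\le2a$. Also $D/N\le|\Delta|+z/N\le C$. Since $1\le M<2$, these facts prove (10)–(12).

*Step 2: an expansion for $\mu\ge1$.* From now on $\mu\ge1$, so $r\ge1$. Put
$$\zeta=(|g|+a)/\mu,\qquad\eta=1+\mu\zeta^2 .$$
Then $|\xi|\le2\zeta$ and $\max\{\zeta,\zeta^2\}\le\eta$. Lemma 3 gives, for $s\ge2$ and $l\ge0$,
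$$\mathbb E_{\mathcal F}[\zeta^s\eta^l]\le C\mu^{-s}\{(a\mu)^{s/2}+a\mu\}\le Ca\mu^{-s/2}.\tag{14}$$
If $\zeta\le1/4$, clause 4 applies. If $\zeta>1/4$, then $|\Delta|\le C\mu\le C\eta$. In both cases,
$$\Delta=\xi+c\xi^2+O(\zeta^3\eta),\qquad\Delta^2=\xi^2+2c\xi^3+O(\zeta^4\eta^3).\tag{15}$$

*Step 3: moments of the expansion.* Use $\mu\le N$ and $r/N=1-a+g/N$ in (13). We obtain $c=\mu_2/\mu+O(1/\mu)$, and the two representations
$$\xi=\frac{g-a}{\mu}+O(\zeta/\mu),\qquad \xi=\frac{(1+1/N)g-a}{\mu+1-a}+O(\zeta^2/\mu).$$
The second, with (14), gives $\mathbb E_{\mathcal F}\xi=-a/\mu+O(a/\mu^2)$.

By Lemma 3, $\mathbb E_{\mathcal F}(g-a)^2=a\mu+O(a)$ and $\mathbb E_{\mathcal F}(g-a)^3=O(a\mu)$. The first representation therefore gives
$$\mathbb E_{\mathcal F}\xi^2=\frac a\mu+O\Big(\frac a{\mu^2}\Big),\qquad\mathbb E_{\mathcal F}[c\xi^2]=\frac{a\mu_2}{\mu^2}+O\Big(\frac a{\mu^2}\Big),\qquad\mathbb E_{\mathcal F}[c\xi^3]=O\Big(\frac a{\mu^2}\Big).$$
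Substitute these into (15) and use (14). Replacing $\mu$ by $M$ in the denominators costs $O(a/\mu^2)$. This proves (10) and the first part of (11). The second part follows from (14) and
$$|\Delta-g/M|\le C(a/\mu+\zeta/\mu+\zeta^2\eta^2).$$

*Step 4: the residual $D$.* Suppose $\zeta\le1/4$. Then $1/2\le t^*/N\le2$, $|\Delta|\le4\zeta$ and $z/N\le a+\zeta$. Hence
$$1-r/t^*\le C(a+\zeta),\qquad\min\{1,|1-t_0/t^*|\}\le C(\delta+\zeta).$$
If $\zeta>1/4$, then $D/N\le t^*/N\le C\eta$. Using clause 2 of Lemma 2 and $1-r/t^*\le1$, we have in both cases
$$D/N\le C\min\{a^2+\zeta^2\eta,\ \delta^4+\zeta^4\eta\}.$$
When $a\mu\le1$, the first entry and the first inequality of (14) give $\mathbb E_{\mathcal F}(D/N)^s\le Ca\mu^{1-2s}$. When $a\mu>1$, the second entry, (14) and Lemma 3 give the bound $C\mu^{-2s}$. This proves (12). ∎

### B. Removing the Conditioning

Let $\mathbb E^\circ$ denote expectation given that probe $n$ reaches $k$ but is not observed in $T(k)$. Write $\|\cdot\|_s$ for the corresponding norms. Put
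$$\Lambda=1+n\lambda,\qquad x=M/\Lambda,\qquad x_2=\mu_2/\Lambda,\qquad y=\rho N/\Lambda .$$

**Lemma 5.** For every function $\Psi$ of $(N,\mathbf n)$,
$$\mathbb E[Na\Psi;\,N\ge1]=nA\pi_0\,\mathbb E^\circ\Psi .\tag{16}$$
Both $\mathbb E^\circ x$ and $\mathbb E^\circ y$ equal $1+O(1/\Lambda)$. For each integer $s\ge2$,
$$\|x-1\|_s+\|y-1\|_s+\|x_2-\kappa\|_s\le C\Lambda^{-1/2},\qquad\|1/x\|_s\le C .$$
If $n\lambda\ge1$, then also $\|1/y\|_s\le C$.

*Proof.* Since $Na=\mathbb E_{\mathcal F}z$, the left side of (16) is $\mathbb E[z\Psi]$. Each probe contributes to $z$ with probability $A\pi_0$, so (16) follows by symmetry.

Under $\mathbb E^\circ$, we have $N=N'+1$ with $N'\sim\mathrm{Bin}(n-1,A)$. Let $H$ and $H_2$ count the probes with $K^i\ge2$ and $K^i=2$, respectively. Then $H\sim\mathrm{Bin}(n-1,\lambda)$ and $H_2\sim\mathrm{Bin}(n-1,\kappa\lambda)$.

Their conditional means given $\mathcal F$ are $N'Q(N')$ and $N'Q_2(N')$, interpreted as zero if $N'=0$. Since $(tQ)'=Q-2Q_2$ and $(tQ_2)'=3Q_3-Q_2$,
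$$|\mu-\mathbb E^\circ[H\mid\mathcal F]|\le1,\qquad|\mu_2-\mathbb E^\circ[H_2\mid\mathcal F]|\le3 .$$
The claims about means follow. By Rosenthal's inequality, each of $H$, $H_2$ and $\rho N'$ is within $C\sqrt\Lambda$ of its mean in $L^s$. Conditional Jensen's inequality then gives the three deviation bounds.

For $B\sim\mathrm{Bin}(n-1,\theta)$, direct summation gives $\mathbb E[1/((B+1)\cdots(B+s))]\le(n\theta)^{-s}$. Consequently,
$$\mathbb E(1+B)^{-s}\le C(1+n\theta)^{-s}.\tag{17}$$
Now $M\ge(1+\mathbb E^\circ[H\mid\mathcal F])/2$, so Jensen's inequality and (17) bound $\|1/x\|_s$. If $n\lambda\ge1$, then $y\ge(1+N')/(2nA)$, and (17) bounds $\|1/y\|_s$. ∎

### C. Finite-Sample Efficiency

We can now prove the main result.

**Theorem 2.** There is an absolute constant $C$ such that the following hold for every multicast tree, every $\alpha\in(0,1)^m$, every internal node $k$ and every $n\ge1$:
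$$\Big|\mathbb E(\tilde A_k-A_k)^2-\frac{v_k}n\Big|\le\frac C{1+n\lambda_k}\cdot\frac{v_k}n,\tag{18}$$
$$|\mathbb E\tilde A_k-A_k|\le\frac{C\omega_k}{n},\tag{19}$$
$$\mathbb E(\tilde A_k-A_k-\bar\psi_k)^2\le\frac C{1+n\lambda_k}\cdot\frac{A_k\omega_k}n .\tag{20}$$

*Proof.* We use the decomposition
$$n(\tilde A-A)=(N-nA)+W-D .$$
Products under $\mathbb E^\circ$ are bounded by Hölder's inequality and Lemma 5.

*Step 1: the bias.* By (10), (12) and (16),
$$|\mathbb EW|+\mathbb ED\le CnA\pi_0\,\mathbb E^\circ[1/M]\le CnA\pi_0/\Lambda\le C\omega .$$
This proves (19).

*Step 2: second moments.* The identity
$$y/x=1+(y-x)-(y-x)(x-1)/x$$
gives $\mathbb E^\circ[y/x]=1+O(1/\Lambda)$. Since $N/M=y/(\rho x)$, equations (11), (12) and (16) yield
$$\mathbb EW^2=nA\omega\,\mathbb E^\circ\Big[\frac yx+O\Big(\frac y{\Lambda x^2}\Big)\Big]=nA\omega\,(1+O(1/\Lambda)),\tag{21}$$
$$\mathbb ED^2\le\frac{CnA\omega}{\Lambda^2}\,\mathbb E^\circ\frac y{x^3}\le\frac{CnA\omega}{\Lambda^2}.\tag{22}$$

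*Step 3: the cross term.* Since $(\mu_2-\mu)/M^2=(x_2-x+1/\Lambda)/(\Lambda x^2)$, we can write (10) as
$$\mathbb E_{\mathcal F}W=\frac{Na}\Lambda(\kappa-1+\vartheta),\qquad\|\vartheta\|_2\le C\Lambda^{-1/2}.\tag{23}$$
Under $\mathbb E^\circ$, the variable $N-nA$ has mean $1-A$ and variance $(n-1)A(1-A)$. Therefore
$$|\mathbb E[(N-nA)W]|\le\frac{CnA\pi_0}\Lambda\Big(1-A+\sqrt{nA(1-A)/\Lambda}\Big).$$
Using $\pi_0\le1$ and $nA\pi_0/\sqrt\Lambda\le\sqrt{nA\omega}$, the right side is at most
$$\frac C\Lambda\Big(nA(1-A)+\sqrt{nA\omega\cdot nA(1-A)}\Big)\le\frac{Cnv}\Lambda .$$
Together with (21), this gives $\mathbb E(N-nA+W)^2=nv(1+O(1/\Lambda))$. By (22) and the Cauchy–Schwarz inequality, subtracting $D$ changes this second moment by $O(nv/\Lambda)$. This proves (18).

*Step 4: linearisation.* Put $L=\sum_i\phi_k^i$, so that $n\bar\psi_k=N-nA+L$ and $\mathbb EL^2=nA\omega$. By (22), it suffices to prove $\mathbb E(W-L)^2\le CnA\omega/\Lambda$. If $n\lambda<1$, this follows from (21).

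Suppose $n\lambda\ge1$. On $\{N=0\}$ we have $W=L=0$. On $\{N\ge1\}$, write
$$W-L=N\Big(\Delta-\frac gM\Big)+g\Big(\frac NM-\frac1\rho\Big)+\Big(\frac g\rho-L\Big).$$
By (11) and (16), the first term has second moment at most $CnA\omega/\Lambda$.

For the second term, use $\sigma^2\le2a\mu$ and $\mu/N\le\rho x/y$. By (16), its second moment is at most
$$2nA\omega\,\mathbb E^\circ\frac{(y-x)^2}{xy}\le\frac{CnA\omega}\Lambda .$$

For the third term, put $b_j=n_j/N-p_j$. Given $N$, these variables are independent and centred, with variances $p_jq_j/N$. Equation (4) gives $\rho L=N\pi_0(1-\sum_jb_j/q_j)-z$, while $g=N\prod_j(q_j-b_j)-z$. Thus
$$g-\rho L=N\sum_{|S|\ge2}(-1)^{|S|}\prod_{j\in S}b_j\prod_{j\notin S}q_j .$$
Its second moment given $N$ is $\pi_0\sum_{i\ge2}N^{2-i}\pi_i\le\pi_0\rho$. So the third term has second moment at most $\omega\le2nA\omega/\Lambda$. This proves (20). ∎

The theorem also gives efficient link estimates, even when the network changes with $n$.

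**Corollary 1.** For a link $k$ with parent $f=f(k)\ne0$, put $\chi_k=(\psi_k-\alpha_k\psi_f)/A_f$. The Cramér–Rao bound for $\alpha_k$ is $V_k/n$, where
$$V_k=\mathbb E\chi_k^2=\frac{A_f\alpha_k(1-\alpha_k)+A_k\omega_k+\alpha_k^2A_f\omega_f}{A_f^2}.$$
Consider any sequence of trees and loss rates along which $n\lambda_f\to\infty$ and, if $k$ is internal, $n\lambda_k\to\infty$. Then
$$\tilde A_k/\tilde A_f-\alpha_k=\bar\chi_k+o_P\big(\sqrt{V_k/n}\big).$$

*Proof.* The formula for $V_k$ follows from Lemma 1. By (20), $(\tilde A_k-\alpha_k\tilde A_f)/A_f-\bar\chi_k$ has second moment $o(V_k/n)$. By (18) and $v_f\le A_f^2/\lambda_f$, we have $\tilde A_f/A_f\to1$ in probability. ∎

### D. Example

Take the setting used in [2], [3]. Node $k$ has three leaf children, and both the path and each leaf link have pass rate $\alpha=1-\bar\alpha$. Equations (1) and (5) give the following asymptotic variances.

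| Estimator | Asymptotic variance | At $\alpha=1/2$ |
|---|---|---|
| $A_k(3)$, from [2] | $\alpha\bar\alpha+(3\alpha\bar\alpha^2+\bar\alpha^3)/(4\alpha^2)$ | $3/4$ |
| $A_k(2)$, from [3] | $\alpha\bar\alpha+\bar\alpha^2/(3\alpha)$ | $5/12$ |
| $\tilde A_k$ and the MLE | $\alpha\bar\alpha+\bar\alpha^3/(\alpha(3-2\alpha))$ | $3/8$ |

Expanding in $\bar\alpha$ recovers the second-order coefficients $-1/4$, $-2/3$ and $-1$ reported in [3].

## VI. Estimator Evaluation

### A. Comparison with the MLE

The estimators $\tilde A_k$ and $\hat A_k$ have the same leading mean squared error. The next term always favours $\tilde A_k$.

**Theorem 3.** For every fixed tree, every $\alpha\in(0,1)^m$ and every internal node,
$$\lim_{n\to\infty}n^2\big\{\mathbb E(\hat A-A)^2-\mathbb E(\tilde A-A)^2\big\}=\omega^2\Big(6\kappa+\frac{2\pi_1}{\pi_0}-1\Big)\ge5\omega^2>0 .$$

*Proof.* In this proof, constants may depend on the tree and on $\alpha$. Put $A^*=t^*/n$.

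The variable $\mu$, set to zero on $\{N=0\}$, is a conditional mean of a $\mathrm{Bin}(n,\lambda)$ variable. Jensen's inequality and (17) give $\mathbb EM^{-4}=O(n^{-4})$. Hence $\mathbb ED^2=O(n^{-2})$ by (12). The mean squared errors of $\tilde A$ and $A^*$ thus differ by $O(n^{-5/2})$, and it suffices to consider $A^*$.

The vector $\hat\gamma$ leaves any fixed neighbourhood of $\gamma$ with exponentially small probability. This event is negligible, because $\hat A\le1$ and Lemma 2 bounds $A^*$ by a polynomial in $n$. On a small neighbourhood, $\hat A$ and $A^*$ are the solutions $\theta$ of
$$\theta\prod_j(1-\hat\gamma_j/\theta)-(\theta-\hat\gamma_k)=\varepsilon(1-\hat\gamma_k/\theta)$$
at $\varepsilon=0$ and $\varepsilon=1/n$, respectively. By (6) and the implicit function theorem,
$$A^*=\hat A-\hat\omega/n+O(n^{-2}),$$
where $\hat\omega$ is $\omega$ evaluated at $\hat p_j=\hat\gamma_j/\hat A$.

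Both $\hat A$ and $\hat\omega$ are smooth functions of $\hat\gamma$. The influence function of $\hat A$ is $\psi_k$, by the differential of (2). Let $\psi_\omega$ be that of $\hat\omega$. Equations (16) and (23) give $\mathbb EW\to\omega(\kappa-1)$, so $n\mathbb E(\hat A-A)\to\omega\kappa$. Expanding $(A^*-A)^2$, we find that the required limit is
$$2\omega^2\kappa+2\,\mathbb E[\psi_k\psi_\omega]-\omega^2 .$$

The influence function of $\hat p_j$ is $(u_j-\gamma_j-p_j\psi_k)/A$. By Lemma 1, its covariance with $\psi_k$ is $(\gamma_j(1-A)-p_jv)/A=-p_j\omega$. Also $\sum_jp_j\partial_j\pi_0=-\pi_1$ and $\sum_jp_j\partial_j\rho=2\pi_2$. Therefore
$$\mathbb E[\psi_k\psi_\omega]=-\omega\sum_jp_j\partial_j\omega=\omega^2(\pi_1/\pi_0+2\kappa),$$
which proves the formula.

Finally, $\pi_i=\pi_0\,e_i((p_j/q_j)_j)$ implies $(i+1)\pi_{i+1}\le(\pi_1/\pi_0)\pi_i$. Summing over $i\ge2$ gives $3(1-\kappa)\le\pi_1/\pi_0$, which proves the inequality. ∎

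### B. Comparison with Other Estimators

A biased estimator can fall below the Cramér–Rao bound at a given parameter. The following theorem limits how far it can do so throughout a neighbourhood. Its proof uses the differential inequality method of Hodges and Lehmann [18].

**Theorem 4.** Let $0<\epsilon\le1$, and suppose that $\alpha_l<e^{-\epsilon}$ on the path from the source to the internal node $k$. Let $\mathcal B$ consist of the $\alpha'\in(0,1)^m$ at which every link rate, the path rate $A_k$, and every $p_j$ with $j\in d_k$ are within a factor $e^\epsilon$ of their values at $\alpha$. For an estimator $\check A$, put
$$\mathcal R(\check A)=\sup_{\alpha'\in\mathcal B}\frac{n\,\mathbb E_{\alpha'}(\check A-A_k(\alpha'))^2}{v_k(\alpha')}.$$
Then, for every $n$,
$$1-\frac C{\epsilon^2n\lambda_k}\le\inf_{\check A}\mathcal R(\check A)\le\mathcal R(\tilde A_k)\le1+\frac C{n\lambda_k}.$$

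*Proof.* The function $\rho$ is increasing in each coordinate. Retaining each success independently with probability $\theta\le1$ shows that $\rho(\theta\mathbf p)\ge\theta^2\rho(\mathbf p)$. Thus $\lambda_k(\alpha')\ge e^{-3}\lambda$ on $\mathcal B$. The upper bound follows from (18). We also obtain $\bar v:=\sup_{\mathcal B}v_k\le CA^2/\lambda$.

For the lower bound, follow the curve $dA_l/d\tau=\Sigma_{lk}/v_k$, starting from $\alpha$ at $\tau=A$. Along it, $A_k=\tau$. By Lemma 1, the score for $\tau$ is $\psi_k/v_k$, so the information per probe is $1/v_k$.

Let $l\wedge k$ be the last common node on the paths to $l$ and $k$. Since $\mathbb E[X_lX_k]=A_lA_k/A_{l\wedge k}$,
$$\frac{d\log\alpha_l}{d\tau}=\frac1{v_k}\Big\{\frac{A_k}{A_{l\wedge k}}-\frac{A_k}{A_{f(l)\wedge k}}+\omega_k(\mathbf 1_{l=k}-\mathbf 1_{f(l)=k})\Big\}.$$
On the path to $k$, these derivatives are nonnegative and sum to $1/\tau$. For $l\in d_k$, they lie in $[-1/\tau,0]$. All the others vanish, so each $p_j$, $j\in d_k$, changes in proportion to $\alpha_j$. The curve therefore stays in a compact subset of $\mathcal B$, and exists for all $\tau\in[A,e^\epsilon A]$.

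Suppose $\mathcal R(\check A)\le1-\beta$ with $\beta>0$, and let $b(\tau)$ be the bias of $\check A$ along the curve. The information inequality gives
$$b^2+(1+b')^2v_k/n\le(1-\beta)v_k/n .$$
Hence $2b'\le-\beta-nb^2/\bar v$, or equivalently
$$\frac d{d\tau}\arctan\Big(b\sqrt{\frac n{\beta\bar v}}\Big)\le-\frac12\sqrt{\frac{n\beta}{\bar v}} .$$
The interval has length at least $\epsilon A$, and the range of the arctangent has length less than 4. So $\beta\le64\bar v/(n\epsilon^2A^2)\le C/(\epsilon^2n\lambda)$. ∎

The last theorem shows that neither the role of $n\lambda_k$ nor the presence of bias is special to our estimator.

**Theorem 5.** Let $k$ be an internal node, and let $\check A$ be any estimator based on $n$ probes.

1. Suppose $\alpha_k<1/2$. Obtain $\alpha'$ by doubling $\alpha_k$ and halving every $\alpha_j$, $j\in d_k$. Then $A_k(\alpha')=2A$, and
$$\mathbb P_\alpha(|\check A-A|\ge A/2)+\mathbb P_{\alpha'}(|\check A-2A|\ge A/2)\ge(1-2\lambda)^n .$$
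2. The estimator $\check A$ is not unbiased for $A_k$ throughout $(0,1)^m$.

*Proof.* 1) Condition on $X_{f(k)}=1$, and compare the laws of the pattern $(u_j)_{j\in d_k}$ under $\alpha$ and $\alpha'$. Each pattern with exactly one 1 gains probability under $\alpha'$. The patterns with at least two 1s lose at most $\alpha_k\rho$ in total. By the first identity in (6), the zero pattern loses $\alpha_k\int_1^2\rho(\mathbf p/t)\,dt\le\alpha_k\rho$.

Given $X_{f(k)}$ and the pattern, the observations have the same law in both models. The total variation distance for one probe is therefore at most $2A_{f(k)}\alpha_k\rho=2\lambda$. The two samples can be coupled to agree with probability at least $(1-2\lambda)^n$. When they agree, at least one of the two error events occurs.

2) Both $\mathbb E_\alpha\check A$ and $A_k$ are polynomials in $\alpha$. If they agreed on $(0,1)^m$, they would agree on $[0,1]^m$. When $\alpha_j=0$ for all $j\in d_k$, the law of the observations does not depend on $\alpha_k$, whereas $A_k$ does. This is a contradiction. ∎

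In particular, the exact unbiasedness asserted in [3, Theorem 5] and in [5] cannot hold for a fixed number of probes.

## VII. Conclusion and Future Works

An explicit estimator can use correlations of every degree at a cost linear in the number of children. The estimator (8) attains the Cramér–Rao bound with a relative error controlled only by $n\lambda_k$, the expected number of probes shared between child subtrees. It is locally minimax up to a correction of the same order, and it improves on the MLE at second order.

We have not computed or optimised the absolute constant in Theorem 2. Its best value remains to be determined, as does the extension of the uniform bound to missing observations and to networks with several sources.
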